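\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tV}{\tilde V}

\begin{document}

\title{\bf Limits of exact Gaussian exploration in constrained portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LWZ} recover the no-shorting mean--variance policy as the mean of an optimal Gaussian policy whose variance is a prescribed function of time and wealth. We study how far such exact recovery extends when market coefficients are deterministic. Suppose that bankruptcy prohibition, a borrowing ban or position limits are added. At a fixed Lagrange multiplier, any two constant markets with equal volatility and distinct positive long-only Sharpe ratios then defeat every prescribed variance: for H\"older variances and policies, the bias in one of the markets is at least linear in small exploration levels. Under no-shorting alone, a nonzero H\"older variance can be exact over an interval of Sharpe ratios only for HARA utilities. We then construct a different Gaussian rule, which needs the volatility but not the expected returns. Under convex cone constraints it is exact for every utility with a continuous inverse marginal of polynomial growth, including mean--variance with bankruptcy prohibition. Among regular utility-independent rules that keep the horizon and change only the terminal reward, its mean and total variance are the only ones possible. For a bounded constraint set, no such rule explores at all.
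\end{abstract}

\section{Introduction}

Continuous-time mean--variance (MV) portfolio selection was cast as a linear--quadratic control problem by \citet{ZL}. No-shorting was added by \citet{LZL}, bankruptcy prohibition by \citet{BJPZ}, and both together by \citet{LX}. These solutions require the expected returns, which are notoriously hard to estimate.

Reinforcement learning (RL) bypasses this estimation by training randomized policies. Its continuous-time formulation is due to \citet{WZZ}; see \citet{WZ} for MV and \citet{JZ} for policy gradients. Randomization changes the control problem, so one must ask whether the policy that is learned is the policy that was wanted. \citet{DDJZ} obtain a positive answer for power utility by adding Gaussian noise of a suitable variance. \citet{LWZ} do so for no-shorting MV. They constrain only the mean of the policy and use the variance $(x-w)^2\Psi_t$, where $x$ is wealth and $w$ is the Lagrange multiplier. They close by suggesting that the device has wider use in constrained problems.

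Exact recovery has since been proved with regime switching \citep{ZLZ}, with compatible quadratic running costs \citep{WPLW}, and, in an entropy-regularized form, with consumption under power and logarithmic utility \citep{LYYZ}. In each case the value function is homothetic in wealth. It is also known that particular randomizations can be biased, through running costs \citep{WPLW} or hedging demand \citep{RPU}. Such results leave open whether a better randomization would remove the bias.

We address this question for deterministic coefficients, with optimality understood in the dynamic programming sense of Section~\ref{sec:aux}. Our first two results concern additive noise with an arbitrary H\"older variance $\Sigma(t,x)$. Theorem~\ref{thm:bias} treats MV at a fixed multiplier, under a convex constraint that is slack near $w$ and binds somewhere. It bounds the bias of H\"older optimal means from below, using only two markets. Theorem~\ref{thm:hara} shows that, under no-shorting alone, exactness of a nonzero variance over an interval of Sharpe ratios forces hyperbolic absolute risk aversion (HARA).

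Part of this obstruction can be overcome. Fix $c\in(0,1)$. To train a portfolio $u$, sample from a Gaussian with mean $cu$, give it just enough variance to keep the wealth volatility that $u$ would produce, and raise marginal utility to the power $c$. Theorem~\ref{thm:rule} shows that this rule is exact under convex cone constraints, for all utilities in Section~\ref{sec:target}. It covers no-shorting MV with bankruptcy prohibition. Like the rule of \citet{DDJZ}, it takes volatility as observable. Theorem~\ref{thm:unique} shows that its mean, total variance and reward are forced, among regular rules that serve all utilities on the original horizon with only a terminal reward. In this class, exploration is possible for every volatility if and only if the constraint set is a cone.

We use the classical duality solution of the portfolio problem \citep{CK}, together with Black's equation for risk tolerance and its reduction to the heat equation \citep{KZ}. Reading that equation as a test of whether a given feedback can be optimal is also an old idea; see \citet{HH}. Theorem~\ref{thm:rule} turns its elementary scaling symmetry into an exploration rule.

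Section~2 sets up the two problems. Section~3 proves the limits of additive noise, and Section~4 constructs and characterizes the new rule. Section~5 works out an example and Section~6 concludes. One technical proof is deferred to the appendix.

\section{Problem Formulation}

\subsection{Notation}
We use the following conventions:
\begin{itemize}
\item $B_t\in\R^m$ is the vector of excess returns, $\sigma_t$ the volatility matrix, and $C_t:=\sigma_t\sigma_t^\intercal$;
\item $|u|_C^2:=u^\intercal Cu$, and $\R^m_+$ is the nonnegative orthant;
\item $W$ is an $m$-dimensional Brownian motion, and $\xi$ is a standard normal variable.
\end{itemize}
A \emph{market} is a deterministic, bounded, measurable pair $(B,\sigma)$ on $[0,T]$ with $C$ uniformly positive definite. It is \emph{constant} if it does not depend on time.

\subsection{The Target Problem}\label{sec:target}
A square-integrable adapted portfolio $u$ generates the discounted wealth $dx_t=u_t^\intercal(B_t\,dt+\sigma_t\,dW_t)$. The target problem is
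\begin{equation}\label{eq:target}
\max\ \E[U(x_T)]\quad\text{s.t.}\quad u_t\in K(x_t)\subset\R^m_+ .
\end{equation}
MV with multiplier $w$ is the case $U(x)=-(x-w)^2$. We write $V$ for the value function and $u^*$ for the optimal feedback, which maximizes $B^\intercal uV_x+\frac12|u|_C^2V_{xx}$ over $K(x)$.

We recall the solution when $K$ is a fixed closed convex cone. Put
\[
\mu_t:=\operatorname*{argmin}_{\mu\in K}\Bigl\{\tfrac12|\mu|_{C_t}^2-B_t^\intercal\mu\Bigr\},\qquad
\kappa_t:=|\mu_t|_{C_t}^2=B_t^\intercal\mu_t,\qquad \tau_t:=\int_t^T\kappa_s\,ds .
\]
Then $u^\intercal(C_t\mu_t-B_t)\ge0$ on $K$. When positive, $\sqrt{\kappa_t}$ is the best instantaneous Sharpe ratio in $K$. Unless another cone is specified, $\mu$ and $\kappa$ refer to $\R^m_+$.

By a \emph{utility} we mean $U(x)=\inf_{p>0}\{\hat U(p)+px\}$, where the inverse marginal $I:=-\hat U'$ is continuous, nonincreasing and nonconstant, and $|I(p)|\le M(p^M+p^{-M})$ for some $M$. Let $\mathcal I$ be the interior of the range of $I$. The utility is \emph{HARA} if $I(p)=c_0+c_1p^{-k}$ or $I(p)=c_0+c_1\log p$. Define
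\begin{equation}\label{eq:h}
h(\tau,z):=\E\bigl[I(e^{-z-\sqrt\tau\xi})\bigr],\qquad r(\tau,h(\tau,z)):=h_z(\tau,z).
\end{equation}
The risk tolerance $r$ is positive and analytic on $(0,\infty)\times\mathcal I$. Since $h_\tau=\frac12h_{zz}$, it satisfies Black's equation
\begin{equation}\label{eq:black}
r_\tau=\tfrac12r^2r_{xx}.
\end{equation}
The optimal feedback on $\mathcal I$ is
\begin{equation}\label{eq:ustar}
u^*(t,x)=r(\tau_t,x)\,\mu_t,
\end{equation}
read as zero when $\tau_t=0$. Indeed, this feedback generates $x_t=h(\tau_t,z_t)$ with $dz_t=\mu_t^\intercal(B_t\,dt+\sigma_t\,dW_t)$. Thus $x_T=I(pZ_T)$ for a constant $p$, where $Z$ is the stochastic exponential of $-\int\mu^\intercal\sigma\,dW$, and $\E[Z_Tx_T]=x_0$. Any competitor $x'$ satisfies $\E[Z_Tx'_T]\le x_0$ and $U(x_T')\le U(x_T)+pZ_T(x'_T-x_T)$.

\subsection{Auxiliary Problems and Exact Recovery}\label{sec:aux}
An \emph{exploration rule} assigns to each $(t,x)$ and each \emph{nominal portfolio} $u\in K(x)$ a distribution with mean $A(t,x,u)\in\R^m_+$ and covariance $\Sigma(t,x,u)$. Samples need not be feasible. Following \citet{WZZ}, the exploratory wealth has generator
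\begin{equation}\label{eq:gen}
A^\intercal B\,\partial_x+\tfrac12q\,\partial_{xx},\qquad q:=|A|_C^2+\tr(\Sigma C).
\end{equation}
The auxiliary problem maximizes $\E[\tilde U(x_T)]$ over nominal feedbacks, where the training reward $\tilde U$ may differ from $U$. The rule and the reward may use $\sigma$, $K$ and $w$, but not $B$.

The rule is \emph{additive} if $A=u$ and $\Sigma=\Sigma(t,x)$. We then write $s:=\tr(\Sigma C)$. This is the class considered by \citet{LWZ}.

\begin{definition}
Let a nominal feedback $a$ have value $\tV(t,x)=\E[\tilde U(x_T)\mid x_t=x]$. It is \emph{optimal} on an open wealth interval if, on that interval:
\begin{enumerate}
\item[(i)] $\tV$ is finite and continuous, and no $\tV(t,\cdot)$ is constant on a subinterval;
\item[(ii)] up to the exit time, $\tV(t,x_t)$ is a local martingale under $a$ and a local supermartingale under every other nominal feedback.
\end{enumerate}
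The rule is \emph{exact} in a market if $u^*$ is optimal in this sense.
\end{definition}

Condition (ii) is the dynamic programming principle. The last part of (i) excludes rewards such as $\tilde U=0$, which make every policy optimal.

\begin{lemma}\label{lem:hjb}
Let $K$ have a convex graph and let $a$ be optimal. Consider an open set on which the market is constant, the rule is continuous, and the coefficients of \eqref{eq:gen} under $a$ are locally H\"older with $q>0$. There $\tV$ is $C^{1,2}$, it is smooth if those coefficients are, and
\begin{equation}\label{eq:hjb}
\tV_t+\max_{u\in K(x)}\bigl\{A^\intercal B\,\tV_x+\tfrac12q\,\tV_{xx}\bigr\}=0,
\end{equation}
with the maximum attained at $a$. Wherever $\tV_x\neq0$, the functions $\tilde\gamma:=-\tV_{xx}/\tV_x$ and $G:=-\tV_t/\tV_x$ satisfy
\begin{equation}\label{eq:law}
\tilde\gamma_t=G_{xx}-(\tilde\gamma G)_x
\end{equation}
in the sense of distributions.
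\end{lemma}

\begin{proof}
On a small rectangle, the linear equation associated with $a$ has a classical solution with boundary data $\tV$, and it is smooth if the coefficients are \citep[Chapter~3]{F}. It\^o's formula and the martingale property identify this solution with $\tV$. By convexity, each $u\in K(x)$ extends locally to a continuous feedback, so the supermartingale property gives \eqref{eq:hjb}. For a smooth function, $\partial_t\log|\tV_x|=-G_x+\tilde\gamma G$, and differentiation in $x$ gives \eqref{eq:law}. The $C^{1,2}$ case follows by mollifying $\tV$, under which $\tilde\gamma$ and $G$ converge locally uniformly.
\end{proof}

\section{Analyzing Additive Exploration}

\subsection{Mean--Variance with Further Constraints}
Take $U(x)=-(x-w)^2$ with $w$ fixed, and put $y=w-x$. Assume that
\[
\mathcal K:=\{(y,u):u\in K(w-y)\}\subset\R\times\R^m_+
\]
is closed and convex, contains $(0,0)$, and contains $(y,0)$ whenever it contains $(y,u)$. Consider a constant market with $\mu\ne0$, and let $P:=\exp(-TB^\intercal C^{-1}B)$. Under no-shorting alone its optimal policy for $y>0$ is $y\mu$. We require the further constraint to be slack near the target and binding somewhere:
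\begin{equation}\tag{S}\label{eq:S}
\begin{aligned}
&(y_0,Ly_0\mu)\in\mathcal K\quad\text{for some }y_0>0\text{ and some }L>2/P-1;\\
&(y,y\mu)\notin\mathcal K\quad\text{for some }y>0 .
\end{aligned}
\end{equation}
When $w>0$, every constant market with $\mu\neq0$ satisfies \eqref{eq:S} under each of the following: bankruptcy prohibition $x\ge0$, the borrowing ban $\mathbf 1^\intercal u\le x$, and finite positive limits on all positions. One takes $y_0$ small and $y$ large.

The next lemma is proved in the appendix. It says that the further constraint is invisible in the Taylor series of the value at $w$, yet leaves a trace that identifies the Sharpe ratio.

\begin{lemma}\label{lem:local}
Under \eqref{eq:S} there is $\bar y\in(0,y_0)$ such that, for $0<t<T$ and $0<y<\bar y$:
\begin{enumerate}
\item[(a)] $V$ is smooth, analytic in $x$, and $V_x>0>V_{xx}$. With $r:=-V_x/V_{xx}$, we have $r<Ly$, $u^*=r\mu$ and $V_t=-\frac\kappa2rV_x$.
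\item[(b)] The function $g(y):=-e^{\kappa(T-t)}V(t,w-y)$ satisfies $g(0+)=g'(0+)=0$ and $g''(y)=2+O(y^n)$ for every $n$. Its restriction to any interval $(0,\epsilon)$ determines $\kappa(T-t)$.
\end{enumerate}
\end{lemma}

Now take two constant markets that satisfy \eqref{eq:S} and have the same $\sigma$, with $\kappa_1\ne\kappa_2$. Subscripts $1,2$ label the markets, and $\bar y$ is the smaller of their two constants.

\begin{lemma}\label{lem:indep}
For each $t\in(0,T)$, the four functions $1/V_{i,xx}$ and $V_i/V_{i,xx}$, $i=1,2$, are linearly independent on every subinterval of $(w-\bar y,w)$.
\end{lemma}

\begin{proof}
A nontrivial relation can be written as $(\alpha_1g_1+\beta_1)g_2''=(\alpha_2g_2+\beta_2)g_1''$. It extends to $(0,\bar y)$ by analyticity. Expanding at zero gives $\alpha_1=\alpha_2=:\alpha$ and $\beta_1=\beta_2=:\beta$. If $\alpha=0$, then $g_1''=g_2''$. Otherwise the Wronskian of $g_1+\beta/\alpha$ and $g_2+\beta/\alpha$ is constant and tends to zero. The ratio of these functions is then constant near zero, and its limit is one. In both cases $g_1=g_2$ near zero, contrary to Lemma~\ref{lem:local}(b).
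\end{proof}

This independence yields a bound that is uniform over variance functions.

\begin{theorem}\label{thm:bias}
For two markets as above, fix a rectangle $Q=[t_1,t_2]\times[x_1,x_2]\subset(0,T)\times(w-\bar y,w)$ and put $\eta(t):=(t-t_1)(t_2-t)$. There is $c_0>0$ with the following property. Take any additive rule and training reward, and let $a_i$ be an optimal mean in market $i$. If $\Sigma,a_1,a_2$ are H\"older near $Q$, then
\begin{equation}\label{eq:bias}
\max_{i=1,2}\ \sup_Q|a_i-u_i^*|\ \ge\ c_0\min\Bigl\{1,\int_Q\eta(t)\tr\bigl(\Sigma(t,x)C\bigr)\,dx\,dt\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\epsilon$ be the left-hand side. We may assume $\epsilon\le\epsilon_0$. The small constant $\epsilon_0$ and all constants $M$ below are independent of the rule and the reward. In the first two steps we drop the index $i$.

\emph{1. The form of the optimal mean.} For small $\epsilon_0$ we have $a\neq0$ near $Q$, so Lemma~\ref{lem:hjb} applies. At a point where $(\tV_x,\tV_{xx})\ne0$, normalize this pair to a unit vector $(n_1,n_2)$. Every $\theta\mu$ with $0\le\theta\le Ly$ is feasible, and $a$ is within $\epsilon$ of $r\mu$. Hence $r$ maximizes $n_1\theta+n_2\theta^2/2$ on $[0,Ly]$ up to an error $M\epsilon$. The only unit vector for which the interior point $r$ is an exact maximizer is $(r,-1)/\sqrt{1+r^2}$. By compactness, $(n_1,n_2)$ is uniformly close to it when $\epsilon_0$ is small.

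It follows that $\tV_x>0>\tV_{xx}$ and $\tilde r:=1/\tilde\gamma<Ly$. The unique maximizer of the Hamiltonian over all of $\R^m_+$ is $\tilde r\mu$, which is feasible. Thus $a=\tilde r\mu$ and
\begin{equation}\label{eq:close}
|\tilde r-r|+|\tilde\gamma-\gamma|\le M\epsilon,\qquad\gamma:=1/r .
\end{equation}
In particular $|\tV_{xx}|\le M\tV_x$ throughout $Q$. By Gr\"onwall's inequality, a zero of $\tV_x$ would make $\tV(t,\cdot)$ constant on $[x_1,x_2]$. So there is none, and \eqref{eq:close} holds on all of $Q$.

\emph{2. A weak identity.} Equation \eqref{eq:hjb} gives $G=(\kappa\tilde r-s\tilde\gamma)/2$. Let $\chi$ be smooth on $Q$, with $\chi=0$ on $\partial Q$ and $\chi_x=0$ at $x=x_1,x_2$. Testing \eqref{eq:law} against $\chi$ gives
\begin{equation}\label{eq:weak}
\int_Qs\,\tilde\gamma(\chi_{xx}+\tilde\gamma\chi_x)=\int_Q\bigl(2\tilde\gamma\chi_t+\kappa\tilde r\chi_{xx}\bigr).
\end{equation}
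The same computation for $V$, with $s=0$, shows that the right side vanishes when the tildes are removed. By \eqref{eq:close}, it is therefore $O(\epsilon)$ for fixed $\chi$.

\emph{3. The test functions.} By Lemma~\ref{lem:indep}, the Gram matrix of the four functions in $L^2[x_1,x_2]$ is invertible, and it is smooth in $t$. So there is a smooth $\omega_1(t,x)$ in their span such that, with $\omega_2:=1-\omega_1$,
\[
\int_{x_1}^{x_2}\frac{\omega_i}{V_{i,xx}}\,dx=\int_{x_1}^{x_2}\frac{V_i\,\omega_i}{V_{i,xx}}\,dx=0,\qquad i=1,2 .
\]
Define
\[
\chi_i(t,x):=-\eta(t)\int_{x_1}^xV_{i,x}(t,x')\int_{x_1}^{x'}\frac{\omega_i}{V_{i,xx}}(t,x'')\,dx''\,dx' .
\]
The two orthogonality relations give the boundary conditions at $x_2$. Moreover,
\[
\gamma_i(\chi_{i,xx}+\gamma_i\chi_{i,x})=\eta\,\omega_i,\qquad|\chi_{i,x}|+|\chi_{i,xx}|\le M\eta .
\]
Put $S:=\int_Q\eta s$. Since $s\ge0$, \eqref{eq:close} and \eqref{eq:weak} yield $\int_Q\eta s\,\omega_i\le M\epsilon(1+S)$. The function $s$ is the same in both markets. Adding the two inequalities gives $S\le2M\epsilon(1+S)$, which proves \eqref{eq:bias}.
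\end{proof}

\begin{corollary}
Suppose that $\mathcal K_+:=\mathcal K\cap\{y\ge0\}$ contains a point with $y>0$ and $u\neq0$. If $\mathcal K_+$ is not a cone, then Theorem~\ref{thm:bias} applies to some pair of markets.
\end{corollary}

\begin{proof}
Choose $(y_0,u_0)\in\mathcal K_+$ and $R>1$ with $R(y_0,u_0)\notin\mathcal K$. By convexity and closedness we may perturb the point so that $y_0>0$ and $u_0\ne0$. For $L>1$ close to one, $(Ry_0,RL^{-i}u_0)\notin\mathcal K$ for $i=1,2$. Put $\mu_i=L^{-i}u_0/y_0$ and $B_i=C\mu_i$. Take $\sigma$ to be a multiple of the identity so small that $2/P_i-1<L$.
\end{proof}

If $\mathcal K_+$ is a cone, the computation of \citet{LWZ} on $\{x<w\}$ goes through with $K(w-1)$ in place of $\R^m_+$. Cones are thus the boundary of their method. Also, the obstruction needs two markets. In one known market, the choice $s=-2\lambda/V_{xx}$ makes $V-\lambda(T-t)$ solve \eqref{eq:hjb} wherever $V$ is smooth. Theorem~\ref{thm:bias} therefore says that an exact variance must encode the Sharpe ratio. It does not exclude variances that are learned from data, directly or through a calibrated multiplier.

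\subsection{Other Utilities}
We return to $K=\R^m_+$ and vary the objective. The key is that Black's equation is almost never compatible with a certain Riccati equation.

\begin{lemma}\label{lem:riccati}
Let $r>0$ be an analytic solution of \eqref{eq:black} on an open rectangle, and let $s(x)>0$ be analytic. Suppose that for each $\tau$ there is a number $\alpha(\tau)$ with
\begin{equation}\label{eq:ric}
s\,r_x=\alpha r^2+s'r-s .
\end{equation}
Then $r_{xx}\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{eq:ric}, $\alpha$ is analytic. Along solutions, differentiation in $x$ acts on functions of $(x,r,\alpha)$ as $\mathcal D:=\partial_x+s^{-1}(\alpha r^2+s'r-s)\partial_r$. In particular
\[
N:=s\,r_{xx}=s''r-s'+2\alpha r(\alpha r^2+s'r-s)/s .
\]
Differentiate \eqref{eq:ric} in $\tau$, substitute $r_\tau=r^2N/(2s)$, and use \eqref{eq:ric} again. The result is
\begin{equation}\label{eq:N}
\mathcal DN-2N/r=2\dot\alpha .
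\end{equation}

\emph{1. Constant $\alpha$.} If $r_{xx}\not\equiv0$, then $r_\tau\not\equiv0$, so the pairs $(x,r(\tau,x))$ cover an open set. The polynomial $r\mathcal DN-2N$ in $r$ must then vanish identically. Its $r^5$ coefficient is $6\alpha^3/s^2$ and its constant term is $2s'$. Hence $\alpha=0$ and $s'=0$, so $N=0$, a contradiction.

\emph{2. Nonconstant $\alpha$: continuation.} Use $\alpha\ne0$ locally as the parameter, and restrict $x$ to a compact interval. By \eqref{eq:N}, $r$ is a root of
\[
R(x,r,\alpha):=r^2\,\mathcal D(\mathcal DN-2N/r).
\]
This is a polynomial in $(r,\alpha)$ whose leading term in $r$ is $24\alpha^4r^7/s^3$. Thus $r(x_0,\cdot)$ is algebraic for fixed $x_0$. Continue it in the complex plane, avoiding zero and its branch points, to a ramified neighborhood of infinity.

The solution of \eqref{eq:ric} is a M\"obius function of its value at $x_0$, with coefficients entire in $\alpha$ and analytic in $x$. So $r(x,\cdot)$ continues as well, and $R=0$ persists. The leading term of $R$ excludes poles and bounds $|r|$ by a power of $|\alpha|$, uniformly in $x$. By Cauchy's formula, $r$ has a Puiseux expansion at infinity whose coefficients are analytic in $x$, and it may be differentiated termwise.

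\emph{3. Nonconstant $\alpha$: expansion.} Put $\phi:=\sqrt s$. The only possible leading balance in \eqref{eq:ric} is $\alpha r^2\sim s$. Hence $r\sim\varepsilon\phi$ for a branch $\varepsilon$ of $\alpha^{-1/2}$. The later coefficients are determined uniquely by recursion, as in the usual WKB expansion, and
\[
r=\varepsilon\phi-\tfrac12\varepsilon^2\phi\phi'+O(\varepsilon^3),\qquad
\mathcal DN-2N/r=-2\phi\phi''+2\varepsilon(\phi^2\phi'')'+O(\varepsilon^2).
\]
Since $R=0$, the last expression does not depend on $x$. So $\phi\phi''$ is a constant $k$, and $k\phi'$ is constant. Together these force $\phi''=0$. Now $\lambda\phi$ solves \eqref{eq:ric} whenever $\alpha\lambda^2+\phi'\lambda=1$. By uniqueness of the expansion, $r$ is such a solution. Hence $r_{xx}=0$ near infinity, and also on the original rectangle by continuation.
\end{proof}

\begin{theorem}\label{thm:hara}
Let $U$ be a utility, let $K=\R^m_+$, and let $(B,\sigma)$ be a constant market with $\mu\ne0$. Consider an additive rule whose variance is locally H\"older and not identically zero on $(0,T)\times\mathcal I$. If it is exact on $\mathcal I$ in the markets $(\beta B,\sigma)$ for all $\beta$ in an open interval of positive numbers, then $U$ is HARA.
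\end{theorem}

\begin{proof}
In each market, the first-order condition in \eqref{eq:hjb} along the ray through $\mu$ gives $\tV_x+r\tV_{xx}=0$. As $\tV(t,\cdot)$ is nonconstant, $\tV_x$ never vanishes. So $\tilde\gamma=1/r$ and $G=(\kappa r-s/r)/2$. Equation \eqref{eq:black} gives $(1/r)_t=\frac\kappa2r_{xx}$, and \eqref{eq:law} reduces to $(s/r)_{xx}=(s/r^2)_x$. By continuity this holds for each fixed $t$.

Fix $t$ with $s(t,\cdot)\not\equiv0$. Integrating once shows that $s(t,\cdot)$ is analytic and satisfies \eqref{eq:ric}. As $\beta$ varies, $\tau_t$ covers an interval while $s(t,\cdot)$ stays fixed. Lemma~\ref{lem:riccati} gives $r_{xx}=0$ on an open set. For some $\tau>0$ we thus have $h_z=kh+l$ on an interval, and hence for all $z$. Gaussian convolution is injective on functions of exponential growth. Therefore $I(e^{-z})$ equals $c_0+c_1e^{kz}$ or $c_0+c_1z$.
\end{proof}

\section{Restoring Exact Recovery}

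\subsection{A Variance-Preserving Rule}
Additive noise raises the variance of wealth and keeps its drift. We do the reverse. Fix $c\in(0,1)$ and a positive definite matrix $\Psi$, and sample from
\begin{equation}\label{eq:rule}
\pi(\cdot\mid t,u)=\mathcal N\Bigl(cu,\ (1-c^2)\frac{|u|_{C_t}^2}{\tr(\Psi C_t)}\,\Psi\Bigr).
\end{equation}
This Gaussian is nondegenerate whenever $u\ne0$, and its mean is feasible when $K$ is a cone. As training reward take the utility $U_c$ with inverse marginal $I(p^{1/c})$. Where $U$ is differentiable, this means $U_c'=(U')^c$.

\begin{theorem}\label{thm:rule}
For every closed convex cone $K\subset\R^m_+$, every utility $U$ and every market, the rule \eqref{eq:rule} with reward $U_c$ is exact on $\mathcal I$. The target policy is the optimal Gaussian mean divided by $c$.
\end{theorem}

\begin{proof}
Under \eqref{eq:rule} we have $q=|u|_C^2$. So \eqref{eq:gen} is the generator of unrandomized wealth in the market $(cB,\sigma)$, and the auxiliary problem is \eqref{eq:target} for that market and the utility $U_c$. Since $K$ is a cone, the corresponding quantities are $c\mu_t$ and $c^2\tau_t$. The functions \eqref{eq:h} for $U_c$ satisfy
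\[
h_c(c^2\tau,cz)=\E\bigl[I\bigl((e^{-cz-c\sqrt\tau\xi})^{1/c}\bigr)\bigr]=h(\tau,z).
\]
Differentiation in $z$ gives $c\,r_c(c^2\tau,x)=r(\tau,x)$. By \eqref{eq:ustar}, the optimal nominal feedback is $r_c(c^2\tau_t,x)\,c\mu_t=u^*(t,x)$. Its value is continuous and strictly increasing on $\mathcal I$.
\end{proof}

\subsection{Uniqueness of the Rule}
We next ask whether other rules, Gaussian or not, do as well. Fix a constant $\sigma$ and a closed convex set $K\subset\R^m_+$ that contains zero and has nonempty interior $K^\circ$.

Call a rule \emph{regular} if $A$ and $\Sigma$ are continuous on $[0,T]\times\R\times K$ and smooth on $[0,T]\times\R\times K^\circ$, with $\partial_uA$ invertible on the latter set. There $A$ is an open map into $\R^m_+$, so $A\neq0$ and $q>0$.

Let $\mathcal U$ consist of the utilities on $\R$ whose risk tolerance $r_0:=-U'/U''$ is smooth, lies between positive constants, and has bounded derivatives. Call a rule \emph{universal} if every $U\in\mathcal U$ has a training reward that makes the rule exact on $\R$ for all piecewise constant $B$. When $K$ is a cone, \eqref{eq:rule} is regular and universal.

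\begin{theorem}\label{thm:unique}
For every regular universal rule there is a constant $c\in(0,1]$ such that
\[
A=cu,\qquad\tr(\Sigma C)=(1-c^2)|u|_C^2,
\]
and $\tilde U'$ is a positive multiple of $(U')^c$ for each $U\in\mathcal U$. Suppose in addition that
\begin{equation}\label{eq:corner}
\text{some }\bar u\in K\setminus\{0\}\text{ satisfies }\bar u^\intercal C(u-\bar u)\le0\text{ for all }u\in K .
\end{equation}
Then $c=1$ and $\Sigma\equiv0$. Condition \eqref{eq:corner} holds for every $\sigma$ if $K$ is bounded, and for some $\sigma$ whenever $K$ is not a cone.
\end{theorem}

\begin{proof}
\emph{1. Test markets.} Take $t_0\in(0,T]$, $U\in\mathcal U$, and $\nu$ such that $\theta\nu\in K^\circ$ for all $\theta\in[\inf r_0,\sup r_0]$. Let $B_t=C\nu$ before $t_0$ and $B_t=0$ afterwards. Since $h_z(0,\cdot)=r_0(h(0,\cdot))$, formula \eqref{eq:h} shows that $r$ is smooth up to $\tau=0$ and stays in $[\inf r_0,\sup r_0]$. So the no-shorting optimum is feasible for $K$. We have $u^*=r\nu\in K^\circ$ before $t_0$ and $u^*=0$ afterwards. In particular, $F:=\tV(t_0,\cdot)$ does not depend on $\nu$.

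By Lemma~\ref{lem:hjb}, for $t<t_0$ and $u=r\nu$,
\[
(\partial_uA)^\intercal Cu\,\tV_x+\tfrac r2\nabla_uq\,\tV_{xx}=0 .
\]
First take $r_0\equiv1$ and $t_0=T$, so that $u=\nu$ is any point of $K^\circ$. The vector $(\partial_uA)^\intercal Cu$ is nonzero, and $\tV_x\neq0$ on a dense set. Hence $\nabla_uq=2\lambda(\partial_uA)^\intercal Cu$ for a smooth scalar function $\lambda(t,x,u)\not\equiv0$. In every test market we then have
\begin{equation}\label{eq:foc}
\tV_x+\lambda(t,x,r\nu)\,r\,\tV_{xx}=0 .
\end{equation}
Let $t\uparrow t_0$. The coefficient converges smoothly, so $F'+\lambda r_0F''=0$ in distributions. Wherever $\lambda\ne0$, the function $F$ is therefore smooth. There $F'\neq0$, because $F$ is not locally constant. Taking $r_0\equiv1$ and varying $\nu$ now shows that $\lambda$ does not depend on $u$.

\emph{2. The mean and variance.} Work on the open set where $\lambda\ne0$, and put $c(t,x):=1/\lambda$. By \eqref{eq:foc}, $\tV_x\neq0$ and $\tilde\gamma=c/r$ there. Define $J:=A^\intercal Cu-\frac c2q$. The definition of $\lambda$ gives $\nabla_uJ=CA$, and \eqref{eq:hjb} gives $G=J(t,x,r\nu)/r$. With $\kappa=|\nu|_C^2$, equations \eqref{eq:law} and \eqref{eq:black} yield
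\begin{equation}\label{eq:jet}
\frac{c_t}r+\frac{c\kappa}2r_{xx}=G_{xx}-\Bigl(\frac{cG}r\Bigr)_x .
\end{equation}
Let $t\uparrow t_0$, so that $r$ becomes $r_0$. Fix $x$ and $\nu\in K^\circ$. We may choose $r_0$ uniformly close to one, with any value $r_0(x)$ near one and arbitrary $r_0'(x)$ and $r_0''(x)$. Comparing the coefficients of $r_{xx}$ gives, at $u=r\nu$,
\[
\frac{c\kappa}2=\partial_r\frac{J(t,x,r\nu)}r=\frac{u^\intercal CA-J}{r^2}=\frac{cq}{2r^2}.
\]
Thus $q=|u|_C^2$, and $G=c\kappa r/2+j$ with $j:=J(t,x,\nu)-\frac c2|\nu|_C^2$. The coefficient of $r_x$ in \eqref{eq:jet} is now $\kappa c_x+cj/r^2$. It vanishes for all $r$ near one, so $c_x=0$ and $j=0$. Equation \eqref{eq:jet} then gives $c_t=0$.

The continuous function $\lambda$ is thus locally constant wherever it is nonzero, so it is a nonzero constant. From $j=0$ and $\nabla_uJ=CA$ we get $A=cu$. These formulas extend to $K$ by continuity. Since $A\in\R^m_+$ and $\Sigma$ is positive semidefinite, $0<c\le1$. The second-order condition in \eqref{eq:hjb} gives $\tV_{xx}\le0$, and hence $\tV_x>0$. The equation for $F$ with $t_0=T$ now shows that $\tilde U'$ is a positive multiple of $(U')^c$.

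\emph{3. A binding constraint.} Assume \eqref{eq:corner} and take $U'(x)=e^{-x}+e^{-x/2}$. Let $B=C\bar u$ on $[T/2,T]$. Before $T/2$ let $B=C\nu$, where $\nu,2\nu\in K^\circ$. For $t\ge T/2$, holding $\bar u$ has a value $V$ with
\[
V_x(t,x)=\sum_{\gamma\in\{1,1/2\}}e^{-\gamma x-\tau(\gamma-\gamma^2/2)},\qquad\tau=|\bar u|_C^2(T-t).
\]
Its risk tolerance $r$ lies in $(1,2)$. The target Hamiltonian is maximized at the $C$-projection of $r\bar u$ on $K$, which is $\bar u$ by \eqref{eq:corner}. So $u^*=\bar u$ on $[T/2,T]$.

Since $V(T/2,\cdot)\in\mathcal U$, equation \eqref{eq:foc} applies before $T/2$. It shows that $\tV_x/V_x^c$ is constant in $x$ at $t=T/2$. By Step~2, at that time $\tV_x$ is a multiple of $\E[U'(x+c\tau+\sqrt\tau\xi)^c]$. Dominated convergence gives
\[
\frac{\E[U'(x+c\tau+\sqrt\tau\xi)^c]}{V_x(T/2,x)^c}\longrightarrow
\begin{cases}e^{c(1-c)\tau/2},&x\to-\infty,\\ e^{3c(1-c)\tau/8},&x\to+\infty .\end{cases}
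\]
The limits agree only if $c=1$.

\emph{4. Condition \eqref{eq:corner}.} If $K$ is bounded, let $\bar u$ maximize $|u|_C$ on $K$. If $K$ is not a cone, choose $u_0\in K$ and $R>1$ with $Ru_0\notin K$. Let $\bar u$ be the Euclidean projection of $Ru_0$ on $K$, and let $n:=Ru_0-\bar u$, an outer normal at $\bar u$. Then $Rn^\intercal u_0>n^\intercal\bar u\ge n^\intercal u_0$, so $n^\intercal\bar u>0$. The positive definite matrix $C=nn^\intercal/(n^\intercal\bar u)+\mathrm{Id}-\bar u\bar u^\intercal/|\bar u|^2$ satisfies $C\bar u=n$.
\end{proof}

The theorem also explains why \eqref{eq:rule} uses the volatility. A regular rule that is universal for all $\sigma$ at once must have $\Sigma=(1-c^2)uu^\intercal$, which has rank at most one.

The fixed horizon is a real restriction. The rule with $A=cu$ and $\tr(\Sigma C)=c(1-c)|u|_C^2$ has $c$ times the target generator. In a constant market it reproduces the target problem, under any constraint, if training runs on $[0,T/c]$.

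\section{An Example}
Consider MV with no-shorting and bankruptcy prohibition, with $0<x_0<w$. The inverse marginal is $I(p)=(w-p/2)^+$. The associated utility equals $-(w-x)^2$ on $[0,w]$, is $-\infty$ below zero and is constant above $w$. Its optimal wealth stays in $[0,w]$, so it solves the MV problem with multiplier $w$. Let $\Phi$ be the normal distribution function and $d=(z+\log2w)/\sqrt{\tau_t}$. Then \eqref{eq:h} and \eqref{eq:ustar} give the put-option form familiar from \citet{BJPZ} and \citet{LX}:
\[
x=w\Phi(d)-\tfrac12e^{-z+\tau_t/2}\Phi(d-\sqrt{\tau_t}),\qquad u^*(t,x)=\bigl(w\Phi(d)-x\bigr)\mu_t .
\]

\textbf{Additive exploration.} Theorem~\ref{thm:bias} applies to any two constant markets with a common volatility and distinct positive $\kappa$. If $\Sigma\succeq\lambda\,\mathrm{Id}$ on $Q$ with $\lambda\le1$, the bias in one of them is at least a constant times $\lambda$. This holds however the variance is damped near zero wealth.

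\textbf{Variance-preserving exploration.} Sample from \eqref{eq:rule}, keep the wealth floor, and minimize $\E|x_T-w|^{1+c}$. By Theorem~\ref{thm:rule}, the optimal nominal policy is the $u^*$ above for every $c\in(0,1)$. Under it the exploratory wealth also stays in $[0,w]$. Write the covariance in \eqref{eq:rule} as $\ell\Psi$, and let $e$ be a sample minus $cu$. For $u\ne0$ the score is
\[
\nabla_u\log\pi=\frac c\ell\Psi^{-1}e+\Bigl(\frac{e^\intercal\Psi^{-1}e}\ell-m\Bigr)\frac{Cu}{|u|_C^2}.
\]
It does not involve $B$, as policy gradient methods require. The rule changes expected wealth, so $w$ has to be calibrated on unrandomized runs of the nominal policy.

\section{Conclusions}
Under the regularity conditions stated above, a prescribed additive variance gives exact recovery for MV only under conic constraints, and under no-shorting only for HARA utilities. With deterministic coefficients and observable volatility, preserving the variance of wealth removes the restriction on utilities and accommodates a wealth floor. No regular universal rule can explore under position limits. These results concern the optimizers of the auxiliary problems, and we make no claim about the convergence of a particular algorithm. Running rewards, random coefficients, and non-additive rules tailored to a single objective remain to be classified.

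\appendix
\section{Proof of Lemma~\ref{lem:local}}
Let $v(t,y):=-V(t,w-y)=\inf\E[y_T^2]$, where $dy=-u^\intercal(B\,dt+\sigma\,dW)$, $(y,u)\in\mathcal K$ and $\inf\emptyset=\infty$. Let $f(t,p):=\sup_y\{py-v(t,y)\}$ and $Z_{t,t'}:=Z_{t'}/Z_t$.

\emph{1. Convexity bounds.} The risk-neutral density has second moment at most $1/P$. By Cauchy--Schwarz, two solutions of the state equation started at $y,y'$ satisfy $\E(y_T-y_T')^2\ge P(y-y')^2$. Since $\mathcal K$ is convex, $\psi:=v-Py^2$ is therefore convex in $y$ and nonnegative. Holding cash gives $v\le y^2$ on $[0,y_0]$. So the subgradients of $\psi$ at $y\in(0,y_0/2]$ are at most $\psi(t,2y)/y\le4(1-P)y$. By conjugacy, $f_p$ is $1/(2P)$-Lipschitz, $f(t,0)=f_p(t,0)=0$, and
\begin{equation}\label{eq:fp}
\frac p{4-2P}\le f_p(t,p)\le\frac p{2P},\qquad0<p\le4p_0,\quad p_0:=Py_0/4 .
\end{equation}

\emph{2. The dual equation.} For every admissible portfolio $Zy$ is a submartingale, since $u^\intercal(C\mu-B)\ge0$. Dynamic programming gives, for $p>0$,
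\begin{equation}\label{eq:sub}
f(t,p)\le\E f(t+\epsilon,pZ_{t,t+\epsilon}).
\end{equation}
For the reverse inequality fix $p<2p_0$, and put $F(t',p'):=\E f(t+\epsilon,p'Z_{t',t+\epsilon})$ and $p_{t'}:=pZ_{t,t'}$. By It\^o's formula, $y_{t'}:=F_p(t',p_{t'})$ is generated by the portfolio $p_{t'}F_{pp}\,\mu$. For $p'\in[p/2,2p]$ we have
\[
F_p=f_p(t+\epsilon,p')+O(\sqrt\epsilon),\qquad0\le F_{pp}\le e^{\kappa\epsilon}/(2P).
\]
For small $\epsilon$, \eqref{eq:fp} and $L>2/P-1$ then give $0<F_p<y_0$ and $p'F_{pp}\le LF_p$. The state--portfolio pair thus lies in the triangle with vertices $(0,0)$, $(y_0,0)$ and $(y_0,Ly_0\mu)$, which is contained in $\mathcal K$.

Use this portfolio, and switch to cash if $p_{t'}$ leaves $[p/2,2p]$. That event has probability $O(\epsilon^n)$ for every $n$, and on it $v(t+\epsilon,y_{t+\epsilon})\le y_0^2$. Off it, $v(t+\epsilon,y_{t+\epsilon})$ equals $pf_p-f$ evaluated at $(t+\epsilon,p_{t+\epsilon})$. Since $py_t=\E[p_{t+\epsilon}f_p(t+\epsilon,p_{t+\epsilon})]$, dynamic programming and Cauchy--Schwarz give
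\[
f(t,p)\ge py_t-\E v(t+\epsilon,y_{t+\epsilon})=F(t,p)-o(\epsilon).
\]
So \eqref{eq:sub} is an equality up to $o(\epsilon)$, locally uniformly. Hence $f$ is continuous on $(0,T]\times(0,2p_0)$ and solves
\begin{equation}\label{eq:dual}
f_t+\tfrac\kappa2p^2f_{pp}=0
\end{equation}
in distributions. This is a heat equation with drift in $\log p$. For $t<T$, the function $f$ is therefore smooth, and analytic in $p$.

\emph{3. The trace of the constraint.} Put $D:=e^{\kappa(T-t)}p^2/4-f$. For $p<2p_0$ it solves \eqref{eq:dual} and vanishes at $t=T$. Every admissible pair satisfies
\[
py_t-\E y_T^2\le e^{\kappa(T-t)}p^2/4-\E\bigl(y_T-pZ_{t,T}/2\bigr)^2 ,
\]
so $D\ge0$. Suppose that $D(t,p)=0$ with $t<T$ and $p>0$. Then admissible terminal values converge in $L^2$ to $pZ_{t,T}/2$. Solutions of a linear backward SDE depend continuously in $L^2$ on their terminal value \citep{EPQ}. So the state--portfolio pairs converge to $(y^0,y^0\mu)$, where $y^0_{t'}=\frac p2e^{\kappa(T-t')}Z_{t,t'}$. This limit lies in the closed set $\mathcal K$ almost everywhere. But $y^0_{t'}$ is a nondegenerate lognormal variable, which contradicts \eqref{eq:S}. Hence $D>0$ for $t<T$.

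For $p<p_0$, let $\vartheta$ be the time at which $pZ_{t,\cdot}$ first reaches $p_0$. Then $D(t,p)=\E[D(\vartheta,p_0);\vartheta<T]$. This is at most a constant times $\mathbb P(\vartheta<T)$. For each $\delta>0$, it is at least a positive constant times $\mathbb P(\vartheta\le T-\delta)$. The first-passage formula for Brownian motion with drift, followed by $\delta\downarrow0$, gives
\begin{equation}\label{eq:tail}
\lim_{p\downarrow0}\frac{\log D(t,p)}{(\log p)^2}=-\frac1{2\kappa(T-t)} .
\end{equation}
The upper bound also gives $D=O(p^n)$ for every $n$, uniformly in $t$. Interior estimates for the heat equation give the same for the $p$-derivatives of $D$ at each $t\in(0,T)$.

\emph{4. Return to the value function.} The function $f_{pp}\ge0$ solves a linear parabolic equation and is positive near $p=0$ at each time. By the strong maximum principle it is positive throughout. Take $\bar y:=p_0/4$, which is at most $f_p(t,p_0)$ by \eqref{eq:fp}. Legendre inversion shows that $v$ is smooth, and analytic in $y$, for $0<y<\bar y$. There $r=pf_{pp}\le(2/P-1)y<Ly$, so the no-shorting maximizer $r\mu$ is feasible. Together with \eqref{eq:dual}, this proves (a).

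Finally, the conjugate of $g$ is $p^2/4-e^{\kappa(T-t)}D(t,e^{-\kappa(T-t)}p)$. The bounds on $D$ give the expansion in (b), and \eqref{eq:tail} recovers $\kappa(T-t)$. \qed

\end{document}
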